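# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR DECENTRALIZED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic primal-dual method SPDB of Lu, Cui, Squillante, Kingsbury and Horesh is stated to reach the Karush–Kuhn–Tucker (KKT) points of a personalized bilevel problem at the rate $\mathcal O(1/\sqrt{nT})$, with $n$ clients and $T$ iterations. We show that this theorem is false as printed, and we give a short, self-contained proof of a corrected version with the same algorithm, step-size orders and rate. The corrections are to average the multiplier over a window and to weight the lower-level error by $n^{-2}$. We keep the original smoothness, strong convexity, connectivity and sampling assumptions. We also require an objective that is bounded below and a penalty that is not too small, and neither requirement can be dropped. The proof consists of one energy identity, one descent inequality and one telescoping sum.

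***Index Terms***— Decentralized bilevel optimization, stochastic primal-dual method, KKT residual, value-function gap

## 1. INTRODUCTION

Clients with heterogeneous data often learn best by sharing one part of a model and fitting the rest privately. This leads to a bilevel problem over a network. A convergence proof must then control the stationarity of the shared variable, the accuracy of the private variables and the disagreement among the clients.

For a single client with a strongly convex lower level, rates were obtained with inner loops in [2, 3] and with two timescales in [4]. Chen, Sun and Yin [5] proved an $\mathcal O(1/\sqrt T)$ rate on a single timescale. They follow the distance to the lower-level solution through a separate recursion, which needs the solution map to have a Lipschitz Jacobian. Over networks, Lu et al. [1] introduced SPDB. They outline its analysis through five lemmas, a five-term potential and [5, Lemma 3], without printing the proofs. Later work treats a shared lower-level variable [6, 7], or a different personalized algorithm with momentum [8], in part under weaker assumptions. The network step of SPDB is that of EXTRA [9], whose refined nonconvex analysis [10] uses an eigendecomposition followed by a similarity transformation.

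However, two of the three bounds in [1, Theorem 1] fail on a scalar example, so that statement cannot be proved verbatim. We prove a corrected one. The contributions are as follows:

- A complete proof of the $\mathcal O(1/\sqrt{nT})$ rate for SPDB, with an averaged multiplier and a weighted lower-level error. It holds under the assumptions of [1] together with lower bounds on the objective and on the penalty. It uses no diagonalization, no second differences of the iterates and no separate lower-level recursion.
- Examples showing that neither correction, and neither added hypothesis, can be omitted.

Several ingredients are borrowed. Adding the inner optimality gap to the objective is the device of Yang et al. [11, 12] for minimax problems, and such gaps have also been used in bilevel analyses [13, 14]. Our network energy is the usual primal-dual metric of EXTRA [9], with the dual variable shifted by the gradient at the network average as in [10, 15]. Averaging noisy iterates is classical [16].

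## 2. MOTIVATION AND PROBLEM FORMULATION

Let $n\ge2$ clients form a simple graph with incidence matrix $A$. Client $i$ holds a copy $x_i\in\mathbb R^d$ of the shared variable, a private variable $y_i\in\mathbb R^m$, and expected losses $f_i,g_i$. With $x,y$ the stacked vectors and matrices acting blockwise, the problem is

$$\min_x\ \frac1n\sum_{i=1}^nF_i(x_i)\quad\text{s.t. }Ax=0,\tag{1}$$

where $F_i(x_i)=f_i(x_i,y_i^*(x_i))$ and $y_i^*(x_i)=\arg\min_{y_i}g_i(x_i,y_i)$. Put $F=n^{-1}\sum_iF_i$, a function on $\mathbb R^d$. The Lagrangian is

$$\mathcal L(x,\lambda)=\frac1n\sum_{i=1}^nF_i(x_i)+\langle\lambda,Ax\rangle .\tag{2}$$

The KKT residuals are $\nabla_x\mathcal L(x,\lambda)$, $\nabla_\lambda\mathcal L=Ax$ and $y-y^*(x)$.

## 3. STOCHASTIC PRIMAL-DUAL FRAMEWORK

**The algorithm.** Define the surrogate hypergradient

$$H_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .$$

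Given $\alpha,\beta,\gamma,\rho>0$, arbitrary $x^0,y^0$ and $\lambda^0=0$, SPDB [1] iterates

$$\begin{aligned}
y^{r+1}&=y^r-\beta h_g^r,\\
x^{r+1}&=x^r-\alpha^{-1}\big(h_f^r+\gamma A^T\lambda^r+\gamma\rho A^TAx^r\big),\\
\lambda^{r+1}&=\lambda^r+\rho Ax^{r+1}.
\end{aligned}\tag{3}$$

Here $h_{g,i}^r$ samples $\nabla_yg_i(x_i^r,y_i^r)$, and $h_{f,i}^r$ estimates $n^{-1}H_i(x_i^r,y_i^{r+1})$.

**Average and disagreement.** Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and second smallest eigenvalues of the Laplacian $A^TA$. Set $\tau=\alpha/\gamma$ and assume throughout, as in [1], that $\tau\ge\rho\sigma_{\max}$. Put

$$\eta=\frac1{n\alpha},\qquad M=\frac\rho\tau A^TA,\qquad W=I-M,\qquad \delta=\frac{\rho\sigma_{\min}}\tau .$$

A bar denotes the average over clients, and a vector of $\mathbb R^d$ is identified with its $n$-fold repetition. Let $\Pi x=x-\bar x$. On the range of $\Pi$ we have $\delta I\preceq M\preceq I$. In the variables $z^r=\Pi x^r$, $u^r=A^T\lambda^r/\tau$ and $v^r=nh_f^r$, we have $\Pi u^r=u^r$, and (3) gives

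$$\bar x^{r+1}=\bar x^r-\eta\bar v^r,\qquad z^{r+1}=Wz^r-u^r-\eta\Pi v^r,\qquad u^{r+1}=u^r+Mz^{r+1}.\tag{4}$$

*Remark 1.* Theorem 1 of [1] takes $\alpha\sim\sqrt{T/n}$, $\beta\sim\sqrt{n/T}$, $\mathcal O(\log T)$ samples for $h_f^r$, and $T$ at least of order $n^4$. It asserts that the time averages of $\mathbb E\|\nabla\mathcal L(x^r,\lambda^r)\|^2$, $\mathbb E\|Ax^r\|^2$ and $\mathbb E\|y^r-y^*(x^r)\|^2$ are $\mathcal O(1/\sqrt{nT})$. Section 5 refutes the first assertion and the dependence on $n$ in the third.

## 4. THEORETICAL CONVERGENCE RESULTS

**Assumptions.**

- **A1.** The maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz in $(x,y)$ with constants $L_{f,0},L_{f,1},L_{g,1},L_{g,2}$, and $\inf F>-\infty$.
- **A2.** Each $g_i$ is $\mu$-strongly convex in $y$.
- **A3.** The graph is connected, so $\sigma_{\min}>0$.
- **A4.** Given the past, fresh samples of $\nabla f_i,\nabla_yg_i,\nabla^2g_i$ are unbiased, with variances at most $\sigma_f^2,\sigma_{g,1}^2,\sigma_{g,2}^2$.

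These are the assumptions of [1] with two points made explicit. That paper takes its potential to be bounded below, and we state the lower bound on $F$. Also, A4 lists every derivative block needed to estimate $H_i$.

The factors of $H_i$ are bounded and Lipschitz by A1 and A2, hence so is $H_i$. By the implicit function theorem, $y_i^*$ has the bounded Jacobian $-[\nabla^2_{yy}g_i]^{-1}\nabla^2_{yx}g_i$, and $\nabla F_i(x)=H_i(x,y_i^*(x))$. Define the lower-level gap

$$V_i(x,y)=g_i(x,y)-g_i(x,y_i^*(x))\ge0 .$$

Since $\nabla_yg_i(x,y_i^*(x))=0$, its gradient is $\nabla V_i(x,y)=\nabla g_i(x,y)-\nabla g_i(x,y_i^*(x))$. We can therefore fix $L$ such that $\|H_i\|\le L$ and $H_i,y_i^*,\nabla F_i,\nabla g_i,\nabla V_i$ are all $L$-Lipschitz. Put $\kappa=L/\mu\ge1$.

**The hypergradient estimate.** Let $\mathcal F^r$ be the history up to and including $y^{r+1}$. All we use about $v^r=nh_f^r$ is

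$$\big\|\mathbb E[v_i^r\mid\mathcal F^r]-H_i(x_i^r,y_i^{r+1})\big\|\le b,\qquad \mathbb E\big[\|v_i^r\|^2\mid\mathcal F^r\big]\le G^2 .\tag{5}$$

The standard Neumann series estimate [2, 3] achieves $b^2\le1/T$ with $\mathcal O(\log T)$ samples and a constant $G$. To check this, let each tilde denote a fresh sample, put $\theta=\mu/(L_{g,1}^2+\sigma_{g,2}^2)$, and take

$$w_0=\tilde\nabla_yf_i,\qquad w_k=(I-\theta\tilde\nabla^2_{yy}g_i)w_{k-1},\qquad v_i=\tilde\nabla_xf_i-\tilde\nabla^2_{xy}g_i\;\theta\sum_{k<B}w_k .$$

Expanding the square gives $\mathbb E\|w_k\|^2\le(1-\theta\mu)\mathbb E\|w_{k-1}\|^2$, so Minkowski's inequality bounds $G$ independently of $B$. Summing the means gives $b\le L_{g,1}L_{f,0}(1-\theta\mu)^B/\mu$.

**Convergence analysis of SPDB.** For random stacked vectors write $(p,q)=n^{-1}\mathbb E\langle p,q\rangle$, $|p|^2=(p,p)$ and $|p|_Q^2=(p,Qp)$. Neither averaging nor $\Pi$ increases $|\cdot|$. The symbol $\lesssim$ hides factors depending only on $L,\mu,G$. Decompose

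$$v^r=D^r+\varepsilon^r+\nu^r,\qquad D^r=(\nabla F_i(\bar x^r))_i,\qquad \nu^r=v^r-\mathbb E[v^r\mid\mathcal F^r].\tag{6}$$

The bias $\varepsilon^r$ is $\mathcal F^r$-measurable. The $\nu^r$ are martingale differences with $|\nu^r|\le G$, so $\bar\sigma=\sup_r|\bar\nu^r|\le G$. Put $s_r=|\nabla F(\bar x^r)|$ and $e_r=|\nabla_yg(\bar x^r,y^r)|$, where $\nabla_yg$ stacks the $\nabla_yg_i$. We track an optimization error and a consensus error:

$$\mathsf E=\frac1T\sum_{r=0}^{2T}\big(s_r^2+e_r^2+|\varepsilon^r|^2\big),\qquad \mathsf C=\frac1T\sum_{r=0}^{2T}\big(|z^r|^2+|u^r|^2\big).\tag{7}$$

The starting point enters through $R=\|z^0\|$ and $\Delta=F(\bar x^0)-\inf F+V(\bar x^0,y^0)$, where $V(x,y)=n^{-1}\sum_iV_i(x,y_i)$.

We first bound $\mathsf C$ in terms of $\mathsf E$.

**Lemma 1.** *Under A1–A4 and (5), if $\eta\le\delta$, then*

$$\mathsf C\lesssim\frac{\eta^2}{\delta^2}\Big(\mathsf E+\frac1T\Big)+\frac1\delta\Big(\eta^2+\frac{R^2}{nT}\Big).$$

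*Proof.* We work on the range of $\Pi$. Since $W+M=I$, expanding the squares gives

$$|z|_W^2+|q+Mz|_{M^{-1}}^2=|z+q|^2+|q|_{M^{-1}-I}^2 .\tag{8}$$

Let $q^0=\eta\Pi D^0$ and $q^r=u^r+\eta\Pi D^{r-1}$ for $r\ge1$. Define the energy $N_r^2=|z^r|_W^2+|q^r|_{M^{-1}}^2$. Apply (8) with $z=z^{r+1}$ and $q=u^r+\eta\Pi D^r$. By (4), (6) and the orthogonality of $\nu^r$ to the past,

$$N_{r+1}^2=|Wz^r-\eta\Pi\varepsilon^r|^2+|q|^2_{M^{-1}-I}+\eta^2|\Pi\nu^r|^2 .$$

We have $W^2\preceq(1-\delta)W$ and $0\preceq M^{-1}-I\preceq(1-\delta)M^{-1}$. Also $|q-q^r|\le\eta^2LG$, because each step of $\bar x$ has norm at most $\eta G$. The triangle inequality, followed by convexity of the square and $\eta\le\delta$, gives

$$\begin{aligned}N_{r+1}^2&\le\Big(\big(1-\tfrac\delta2\big)N_r+\eta|\varepsilon^r|+\frac{\eta^2LG}{\sqrt\delta}\Big)^2+\eta^2G^2\\&\le\big(1-\tfrac\delta2\big)N_r^2+\frac{4\eta^2}{\delta}|\varepsilon^r|^2+(4L^2+1)\eta^2G^2 .\end{aligned}$$

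Sum over $r$ and use $N_0^2\le R^2/n+\eta^2L^2/\delta$. This proves the claimed bound for $T^{-1}\sum_{r\le2T}N_r^2$. The bound passes to $\mathsf C$ because $|z^0|^2=R^2/n$, $|u^r|\le N_r+\eta L$ and, by (4), $|z^{r+1}|\le2N_r+\eta(L+G)$. ∎

Next, a single descent inequality for both levels bounds $\mathsf E$ in terms of $\mathsf C$.

**Lemma 2.** *Under A1–A4 and (5), let $K=24\kappa^2$. If $K\eta\le\beta\le1/(8L)$, then*

$$\mathsf E\lesssim\mathsf C+\frac\Delta{\eta T}+\eta\bar\sigma^2+\beta\sigma_{g,1}^2+b^2 .$$

*Proof.* Strong convexity gives $|y^r-y^*(\bar x^r)|\le e_r/\mu$. Hence $p=\nabla_xV(\bar x^r,y^r)$ satisfies $|p|\le\kappa e_r$. By A4, $|h_g^r|^2\le(e_r+L|z^r|)^2+\sigma_{g,1}^2$. Comparing $H_i(x_i^r,y_i^{r+1})$ with $H_i(\bar x^r,y_i^*(\bar x^r))$ gives

$$|\varepsilon^r|\le b+L\Big(|z^r|+\frac{e_r}\mu+\beta|h_g^r|\Big)\le2\kappa e_r+2L|z^r|+L\beta\sigma_{g,1}+b .\tag{9}$$

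Let $\omega=K\eta/\beta\le1$ and $\Psi_r=\mathbb E[F(\bar x^r)+\omega V(\bar x^r,y^r)]$. Apply the quadratic upper bound for $L$-smooth functions to $F$ and to each $V_i$. The noise drops out of the linear terms. Writing $\nabla F$ for $\nabla F(\bar x^r)$, we get

$$\begin{aligned}\frac{\Psi_{r+1}-\Psi_r}\eta\le{}&-(\nabla F+\omega p,\ \nabla F+\bar\varepsilon^r)-K\big(\nabla_yg(\bar x^r,y^r),\ \nabla_yg(x^r,y^r)\big)\\&+L\eta|\bar v^r|^2+\tfrac12KL\beta|h_g^r|^2 .\end{aligned}$$

Use $-(a+a_1,a+a_2)\le\frac12(|a_1|^2+|a_2|^2-|a|^2)$ on the first two terms, and $L\eta\le L\beta\le1/8$ on the last two. The four terms are at most, in order,

$$\tfrac12\big(\kappa^2e_r^2+|\varepsilon^r|^2-s_r^2\big),\qquad \tfrac K2\big(L^2|z^r|^2-e_r^2\big),$$

$$\tfrac14\big(s_r^2+|\varepsilon^r|^2\big)+L\eta\bar\sigma^2,\qquad \tfrac K8\big(e_r^2+L^2|z^r|^2\big)+\tfrac12KL\beta\sigma_{g,1}^2 .$$

Add $\frac14|\varepsilon^r|^2$ to both sides. By (9), the resulting $|\varepsilon^r|^2$ on the right is at most $8\kappa^2e_r^2+2(2L|z^r|+L\beta\sigma_{g,1}+b)^2$. The total coefficient of $e_r^2$ is then $\frac12\kappa^2+8\kappa^2-\frac38K\le-\frac12$. Thus, for a constant $c$ depending only on $L,\mu$,

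$$\tfrac14\big(s_r^2+e_r^2+|\varepsilon^r|^2\big)\le\frac{\Psi_r-\Psi_{r+1}}\eta+c\big(|z^r|^2+\eta\bar\sigma^2+\beta\sigma_{g,1}^2+b^2\big).$$

Sum over $r$ and use $\Psi_0-\Psi_{2T+1}\le\Delta$. ∎

It remains to produce a multiplier. The primal step in (3) uses $\gamma\lambda^r$, and we average this over a window:

$$\hat\lambda^r=\frac\gamma\ell\sum_{k=r}^{r+\ell-1}\lambda^k,\qquad \ell=\lfloor1/\eta\rfloor .\tag{10}$$

This needs fewer than $\ell$ iterations beyond the $T$th and leaves (3) unchanged.

**Lemma 3.** *Under A1–A4 and (5), if $1\le\ell\le T$, then*

$$\frac nT\sum_{r=1}^T\mathbb E\|\nabla_x\mathcal L(x^r,\hat\lambda^r)\|^2\lesssim\mathsf E+\mathsf C+\eta .$$

*Proof.* Fix $r\ge1$, and let $\hat u,\hat v$ be the means of $u^k,v^k$ over the window $r\le k<r+\ell$. With $t^k=z^k+u^{k-1}$, (4) gives $u^k+\eta\Pi v^k=t^k-t^{k+1}$. Sum this over the window and use $nA^T\hat\lambda^r=\hat u/\eta$ to obtain

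$$n\nabla_x\mathcal L(x^r,\hat\lambda^r)=\big[(\nabla F_i(x_i^r))_i-D^r\big]+\nabla F(\bar x^r)+\frac{t^r-t^{r+\ell}}{\eta\ell}+\Pi(D^r-\hat v).$$

The left side has $|\cdot|^2$ equal to $n\,\mathbb E\|\nabla_x\mathcal L\|^2$. The bracket has norm at most $L|z^r|$, and $\frac12\le\eta\ell\le1$. So the squared norms of the first three terms average over $r$ to $\lesssim\mathsf E+\mathsf C$.

For the last term, let $\Omega_r=\eta+\ell^{-1}\sum_{k=r}^{r+\ell-1}(s_k^2+|\varepsilon^k|^2)$. For sums over any initial segment of the window, Cauchy–Schwarz and the orthogonality of the $\nu^k$ give

$$\Big|\frac1\ell\sum\nabla F(\bar x^k)\Big|^2+\Big|\frac1\ell\sum\varepsilon^k\Big|^2+\Big|\frac1\ell\sum\nu^k\Big|^2\lesssim\Omega_r .$$

Now $\bar x^j-\bar x^r=-\eta\sum_{k=r}^{j-1}(\nabla F(\bar x^k)+\bar\varepsilon^k+\bar\nu^k)$ and $\eta\le1/\ell$. Hence $|D^j-D^r|^2\lesssim\Omega_r$ for every $j$ in the window, and (6) gives $|\hat v-D^r|^2\lesssim\Omega_r$. Each index lies in at most $\ell$ windows, so $T^{-1}\sum_{r=1}^T\Omega_r\le\eta+\mathsf E$. ∎

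**Theoretical convergence rate of SPDB.** We now combine the lemmas. Write $P=\gamma\rho\sigma_{\min}=\alpha\delta$ for the effective penalty.

**Theorem 1.** *Suppose that A1–A4 hold, and that (5) holds with $b^2\le1/T$, for which $\mathcal O(\log T)$ samples suffice. There are constants $K,K'$, depending only on $L,\mu,G$, with the following property. Let $\alpha=a\sqrt{T/n}$ and $\beta=a'\sqrt{n/T}$, and assume*

$$naa'\ge K,\qquad \tau\ge\rho\sigma_{\max},\qquad nP\ge K',\qquad T\ge n\max\{a,8La'\}^2 .$$

*Then the iterates of SPDB and the averaged multipliers (10) satisfy*

$$\frac1T\sum_{r=1}^T\mathbb E\|\nabla_x\mathcal L(x^r,\hat\lambda^r)\|^2\le\frac C{\sqrt{nT}},\tag{11a}$$

$$\frac1T\sum_{r=1}^T\mathbb E\|Ax^r\|^2\le\frac{C\chi}{\sqrt{nT}},\qquad \chi=\sigma_{\max}\Big(\frac1P+\frac1{P^2}\Big),\tag{11b}$$

$$\frac1T\sum_{r=1}^T\frac1{n^2}\,\mathbb E\|y^r-y^*(x^r)\|^2\le\frac C{\sqrt{nT}}.\tag{11c}$$

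*The constant $C$ depends only on $L,\mu,G,\sigma_{g,1},a,a',\Delta,R$.*

*Proof.* We have $\eta=1/(a\sqrt{nT})$, $\beta/\eta=naa'$ and $\delta/\eta=nP$. With $K$ from Lemma 2 and $K'\ge1$, all three lemmas apply. Insert Lemma 1 into Lemma 2, and choose $K'$ so large that $\mathsf E$ appears on the right with coefficient at most $1/2$. Then

$$\mathsf E+\mathsf C\lesssim\frac\Delta{\eta T}+\eta\bar\sigma^2+\beta\sigma_{g,1}^2+\frac1T+\frac1\delta\Big(\eta^2+\frac{R^2}{nT}\Big).\tag{12}$$

Since $\delta\ge\eta$, the right side is $\mathcal O(\sqrt{n/T})$. Lemma 3 now gives (11a). The inequality $|y^r-y^*(x^r)|\le e_r/\mu+L|z^r|$ gives (11c).

Finally, $\mathbb E\|Ax^r\|^2\le\sigma_{\max}n|z^r|^2$, and Lemma 1 gives

$$n\mathsf C=\mathcal O\Big(\frac{\sqrt{n/T}}{nP^2}+\frac1{\delta T}\Big)=\mathcal O\Big(\frac{P^{-2}+P^{-1}}{\sqrt{nT}}\Big).$$

This proves (11b). ∎

*Remark 2.* The condition on $T$ is weaker than the order $n^4$ required in [1]. The condition on $aa'=\alpha\beta$ corresponds to the lower bound on $\alpha\beta$ in [1, Lemma 5]. Both natural ways of choosing $\tau$ are covered:

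- If $\gamma$ and $\rho$ are fixed with $nP\ge K'$, then $\chi$ depends only on them and on the graph.
- If $W$ is fixed, as in the experiments of [1], then $P=a\delta\sqrt{T/n}$ and the penalty condition holds for all large $T$. Since $\sigma_{\max}\le n$, we have $\chi\le(a\delta)^{-1}+(a\delta)^{-2}$ once $T\ge n^3$.

*Remark 3.* The proof never uses independence across clients. The gain in $n$ in (11a) comes from the factor $1/n$ in (2), and for $\mathbb E\|\nabla F(\bar x^r)\|^2$ these step-sizes give a time average of $\mathcal O(\sqrt{n/T})$.

A speedup in that measure follows from (12) under further conditions. Let the clients sample independently, so that $\bar\sigma^2\le G^2/n$, and let each use $n$ lower-level samples per step. Take $\eta=\beta/K=\sqrt{n/T}$, with $T$ so large that $\beta\le1/(8L)$ and $\delta\ge K'\eta$. Then $\mathsf E=\mathcal O(1/\sqrt{nT}+n/(\delta T))$.

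## 5. ANALYTICAL EXAMPLES

**Toy example.** On any connected graph, take $d=m=1$, $x^0=y^0=0$ and the sample losses

$$f_i(x,y;\xi)=\xi x,\qquad g_i(x,y;\zeta)=\tfrac12y^2+\zeta y,$$

where all samples are independent uniform signs. Then A1–A4 hold, $F_i\equiv0$ and $y_i^*\equiv0$. Let $v_i^r$ be the mean of $B=\mathcal O(\log T)$ samples $\xi$. Choose $\gamma=1$, which [1] allows.

**The multiplier must be modified.** Here $\nabla_x\mathcal L(x^r,\lambda^r)=u^r/(n\eta)$. Fix a unit eigenvector of $W$ orthogonal to $\mathbf 1$, with eigenvalue $w=\cos^2\varphi\le1-\delta$, where $0<\varphi\le\pi/2$. Let $U_r$ and $X_r$ be the coordinates of $u^r/\eta$ and $v^r$ along it. By (4),

$$U_{r+1}=2wU_r-wU_{r-1}-(1-w)X_r,\qquad U_0=U_{-1}=0 .$$

The $X_r$ are independent and centered, with variance $1/B$. The impulse response of this recursion is $w^{k/2}\sin((k+1)\varphi)/\sin\varphi$. Hence

$$B\,\mathbb EU_r^2=(1-w)\sum_{k<r}w^k\sin^2((k+1)\varphi)\ge\frac{1+w}{1+3w}-w^r\ge\frac12-(1-\delta)^r,$$

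because the full series equals $(1+w)/(1+3w)$ and its tail is at most $w^r$. Summing over an orthonormal set of $n-1$ such eigenvectors and over $r$ gives

$$\frac1T\sum_{r=1}^T\mathbb E\|\nabla_x\mathcal L(x^r,\lambda^r)\|^2\ge\frac{n-1}{n^2B}\Big(\frac12-\frac1{\delta T}\Big).$$

In both regimes of Remark 2, $\delta T\to\infty$. For fixed $n$ the residual is therefore at least of order $1/\log T$, which contradicts the first assertion of [1, Theorem 1]. The outline in [1] does not account for this variance. Its Lemma 2 contains $\mathbb E\|\lambda^{r+1}-\lambda^r\|^2$, whereas its Lemma 3 bounds $\|\mathbb E[\lambda^{r+1}-\lambda^r]\|^2$.

**The weight $n^{-2}$ is exact.** In the same example, for $\beta\le1$ and $r\ge1/\beta$,

$$\mathbb E(y_i^r)^2=\frac{\beta\,\big(1-(1-\beta)^{2r}\big)}{2-\beta}\ge\frac\beta3 .$$

If $\beta T\ge2$, it follows that

$$\frac1T\sum_{r=1}^T\mathbb E\|y^r-y^*(x^r)\|^2\ge\frac{n\beta}6=\frac{a'}6\cdot\frac{n^2}{\sqrt{nT}} .$$

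Thus (11c) is sharp in both $n$ and $T$. The weight $n^{-2}$ already appears in the potential [1, (9)], and for fixed $n$ the bound (11c) is the printed one.

**The added hypotheses cannot be dropped.** Keep the same $g_i$. If $f_i(x,y)=x$ for all $i$, then $F$ is unbounded below and (1) has no KKT point.

For the penalty, take $n=2$, $f_1=x$ and $f_2=-x$ without noise, with $x^0=0$ and $\gamma=1$. Fix $T$ and let $\rho\to0$, which preserves $\tau\ge\rho\sigma_{\max}$. Then $x^r\to r\eta(-1,1)$ and $\|Ax^r\|^2\to4r^2\eta^2$, whose time average has order $T$. Some lower bound on the penalty is therefore needed. We do not claim that the threshold $K'$ is optimal.

## 6. CONCLUDING REMARKS

The theorem of [1] does not hold as printed. Its rate does hold once the multiplier is averaged and the lower-level error is weighted, provided that the objective is bounded below and the penalty is not too small. Two choices keep the proof short. Identity (8) makes the network recursion a contraction without diagonalizing it, and the gap $V$ turns both levels into one inexact gradient step on a smooth function. The argument uses the bounded hypergradients supplied by A1, and we have not tried to remove that assumption.
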